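# Lookahead on Noisy Quadratics: Reset, Interpolate, or Maintain the Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lookahead optimizer takes $k$ steps with an inner optimizer and then pulls the weights back. The inner momentum can be reset, interpolated, or maintained at this point. We show that this choice determines how much variance Lookahead can remove. We work in the noisy quadratic model with condition number $\kappa$, a heavy-ball inner optimizer, and hyperparameters that are constant in time. We ask for the smallest worst-direction variance of the slow weights, given that the mean error must be halved at every curvature within $T$ steps. For $T$ at least a constant multiple of $\kappa$, the answer is $\Theta(\kappa/T)$ with resetting, $\Theta(\sqrt\kappa/T)$ with interpolation, and $\Theta(1/T)$ with maintained momentum. Tuned heavy-ball SGD alone gives $\Theta(\kappa/T)$. Thus Lookahead around plain SGD gains at most a constant factor, while maintained momentum gains a factor of order $\kappa$ and matches the order of the sample mean. In a limit of small step sizes, Lookahead with undamped, maintained momentum has the mean and variance of the stochastic Newton method.

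## 1 Introduction

Variance reduction is the usual explanation for the success of Lookahead. Zhang, Lucas, Hinton and Ba [1] proved that, on a noisy quadratic, it has a smaller steady-state variance than SGD with the same learning rate. Since lowering the learning rate also reduces variance, they went on to compare the two methods numerically, both at equal steady-state risk and after tuning for a fixed horizon. Lookahead won both comparisons. Their analysis does not say how large the advantage can be.

In this work, we determine the largest possible advantage in that model, up to absolute constants, for constant hyperparameters and a heavy-ball inner optimizer. The answer depends on what happens to the momentum at each slow step. The three options listed in [1] performed similarly there on CIFAR-10, but their limits differ by powers of the condition number $\kappa$. Suppose that the mean error must be halved at every curvature within $T$ steps, where $T$ is at least a constant multiple of $\kappa$.

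| Method | Least worst-direction variance | Gain over tuned heavy-ball SGD |
|---|---|---|
| Heavy-ball SGD | $\Theta(\kappa/T)$ | $1$ |
| Lookahead, reset | $\Theta(\kappa/T)$ | $\Theta(1)$ |
| Lookahead, interpolate | $\Theta(\sqrt\kappa/T)$ | $\Theta(\sqrt\kappa)$ |
| Lookahead, maintain | $\Theta(1/T)$ | $\Theta(\kappa)$ |

These lower bounds cover every inner-loop length, slow step size in $(0,1]$, momentum coefficient in $[0,1]$, and learning rate. In particular, they cover learning rates at which the inner optimizer diverges. The constructions for the last two rows are explicit and need only two inner steps per loop. We also show that large gains require momentum close to one, and that the full gain requires a slow step size of order at most $1/\kappa$.

## 2 Method

We first fix the algorithm and the comparison. The hyperparameters are a period $k\ge1$, a slow step size $\alpha\in(0,1]$, a momentum coefficient $\beta\in[0,1]$, and a learning rate $\gamma>0$. They stay constant during a run.

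> **Algorithm 1: Lookahead [1] around heavy-ball SGD.** Start from slow weights $\phi_0$ and stored velocity $w_0=0$. For $t=1,2,\dots$:
>
> 1. Set $(\theta_0,v_0)=(\phi_{t-1},w_{t-1})$.
> 2. For $n=0,\dots,k-1$, draw a fresh sample and set $v_{n+1}=\beta v_n-\gamma\nabla\hat{\mathcal L}(\theta_n)$ and $\theta_{n+1}=\theta_n+v_{n+1}$.
> 3. Set $\phi_t=\phi_{t-1}+\alpha(\theta_k-\phi_{t-1})$.
> 4. Set $w_t=0$ (**reset**), $w_t=w_{t-1}+\alpha(v_k-w_{t-1})$ (**interpolate**), or $w_t=v_k$ (**maintain**).

When $\beta=0$, all three rules give Lookahead around plain SGD. Heavy-ball SGD itself is the case of a single loop with $\alpha=1$. Lower bounds for the reset rule therefore cover both of these methods.

**Model definition.** As in [1], the sampled loss is
$$\hat{\mathcal L}(\theta)=\tfrac12(\theta-c)^\top A(\theta-c),\qquad c\sim\mathcal N(0,\Sigma).$$
Here $A$ is diagonal with entries $a_i\in[\mu,L]$, where $\mu>0$, and $\kappa=L/\mu$. The diagonal entries of $\Sigma$ are $\sigma_i^2$. Its other entries play no role.

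**Slow weights trajectory.** Each coordinate evolves linearly. In a coordinate with curvature $a$ and noise variance $\sigma^2$, write
$$\mathbb E[\phi_t]=b_t(a)\,\phi_0,\qquad \mathbb V[\phi_t]=\sigma^2W_t(a).$$
The expected excess loss is then
$$\tfrac12\sum_i a_i\left(b_t(a_i)^2\phi_{0,i}^2+\sigma_i^2W_t(a_i)\right).\tag{1}$$
We call $W_t$ the variance. It is nondecreasing in $t$, and its limit $W_\infty$ is the steady-state variance. In the same units, the mean of $T$ samples has variance $1/T$.

**Comparing at equal speed.** For each rule, define
$$V(T,\kappa)=\inf\left\{\max_{a\in[\mu,L]}W_t(a)\ :\ kt\le T,\ \ \max_{a\in[\mu,L]}|b_t(a)|\le\tfrac12\right\},$$
with the infimum taken over $k,\alpha,\beta,\gamma$ and $t$. Define $V_{\rm HB}$ in the same way for heavy-ball SGD.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only, and $C$ denotes a sufficiently large absolute constant.

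## 3 Convergence Analysis

**Proposition 1 (Optimal variance at a given speed).** *For all $\kappa\ge1$ and $T\ge C\sqrt\kappa$,*
$$V_{\rm HB}\asymp V_{\rm reset}\asymp\frac\kappa T,\qquad V_{\rm interpolate}\asymp\frac{\sqrt\kappa}T,\qquad \frac1{4T}\le V_{\rm maintain}\lesssim\frac1T+\frac\kappa{T^2}.$$
*If the learning rate is restricted to $\gamma L\le16$, then $V_{\rm maintain}\asymp 1/T+\kappa/T^2$.*

**Remarks.** Heavy-ball SGD is unstable when $\gamma L>2(1+\beta)$, so the restriction in the last sentence admits every stable inner optimizer. For $T\gtrsim\kappa$ the bounds match without it. All proofs are in the appendix.

### 3.1 Lower bounds

The lower bounds compare only two curvatures. Progress in a flat direction forces variance in a sharper one.

**Proposition 2 (The cost of progress).** *Let $T=kt$. Under every rule, $|b_t(a)|\le1/2$ implies $W_t(a)\ge1/(4T)$. Suppose in addition that $|b_t(\mu)|\le1/2$ and $\mu\le a\le1/\gamma$, and put $K=a/\mu$. Then*
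$$T\,W_t(a)\gtrsim\begin{cases}K&\text{(reset)},\\ \sqrt K&\text{(interpolate)},\\ 1+\sqrt{\alpha K}+K/T&\text{(maintain)}.\end{cases}\tag{2}$$
*Under the same assumptions, every rule satisfies*
$$T\,W_t(a)\gtrsim K\min\{1,\ k(1-\beta)\}.\tag{3}$$

A small slow step can stabilize a divergent inner optimizer. The next result shows that the first two rules cannot use this to escape their bounds.

**Proposition 3 (Large learning rates).** *Let $T=kt$, $\kappa\ge16$, $\gamma L>16$ and $|b_t(\mu)|\le1/2$. Then $T\,W_t(L)\gtrsim\kappa$ under the reset rule, and $T\,W_t(L)\gtrsim\sqrt\kappa$ under the interpolate rule.*

To prove Proposition 2, we treat the samples as a control input. If an input of small Euclidean norm moves the slow weights far, then their variance is large. An input that starts and ends a loop at zero velocity has the same effect under all three rules, which lets us analyze them together.

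### 3.2 Matching constructions

**Proposition 4 (Explicit hyperparameters).** *The following bounds hold for all $a\in[\mu,L]$.*

*(a) Let $k\ge2$ and $\alpha\le1/2$. Put $\eta=\alpha$ for the interpolate rule and $\eta=1$ for the maintain rule, and set*
$$\gamma=\frac1{4k^2L},\qquad \beta=1-\frac1{4k}\sqrt{\frac{\alpha}{\eta\kappa}},\qquad \tau=\frac k\alpha\left(1+\sqrt{\frac{\alpha\kappa}\eta}\right).$$
*Then, for all $t$,*
$$|b_t(a)|\lesssim e^{-kt/(C\tau)},\qquad W_\infty(a)\lesssim\frac\alpha k=\frac{1+\sqrt{\alpha\kappa/\eta}}{\tau}.$$

*(b) Let $\tau\ge2\sqrt\kappa$, $\beta=1-1/\tau$ and $\gamma=4/(\mu\tau^2)$. After $n$ steps, heavy-ball SGD has $|b|\le\sqrt6\,e^{-n/(2\tau)}$ and $W\le24\kappa/\tau$.*

**Remarks.** The lower bounds need halving at only one time, while the constructions give geometric decay and control the steady state. Proposition 1 therefore also holds with $W_\infty$ in place of $W_t$ for the interpolate and maintain rules. Part (a) also shows that the term $\sqrt{\alpha K}$ in (2) has the right order for every $\alpha\le1/2$.

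### 3.3 The Newton limit

The maintained rule has a simple interpretation. When $\beta=1$, the stored velocity is stationary once the gradients along the inner path sum to zero. For small $\gamma$ this path is nearly straight, so it must be centered at the minimizer. This suggests $\phi+\frac{k-1}2w\approx0$, and hence a slow step that points at the minimizer whatever the curvature. The following result makes this precise.

**Proposition 5 (Newton limit).** *Fix $k\ge2$, take $\beta=1$ with maintained momentum, and put $\varepsilon=2\alpha/(k-1)$. If $\gamma L\to0$ and $\alpha/(\gamma\mu)\to0$, then uniformly over $t\ge0$ and $a\in[\mu,L]$,*
$$b_t(a)=e^{-\varepsilon kt}+o(1),\qquad W_t(a)=\frac\varepsilon2\left(1-e^{-2\varepsilon kt}+o(1)\right).$$

**Remarks.** To leading order, these are the mean and variance after $kt$ steps of the stochastic Newton iteration $\theta\leftarrow\theta-\varepsilon A^{-1}\nabla\hat{\mathcal L}(\theta)$. If $T/\kappa\to\infty$, we may take $\gamma L=\sqrt{\kappa/T}$ and $\varepsilon T$ slightly above $\ln2$. This gives
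$$\tfrac14\le T\,V_{\rm maintain}\le\tfrac38\ln2+o(1).$$
Since $\frac38\ln2<0.26$, the constant is determined to within four percent.

## 4 Related work

The closest work is that of Zhang et al. [1], from which we take the algorithm, the model and the three rules. Their variance formula concerns plain SGD as the inner optimizer, and their analysis of momentum is noiseless. Agarwala [2] derives the loss dynamics of Lookahead in a high-dimensional model and studies a variant with inner and outer momentum. Sharma et al. [3] characterize the mean-square stability of outer Nesterov momentum. For general losses, Wang et al. [4] and Pushkin and Barba [5] prove convergence to stationary points, and Zhou et al. [6] bound the excess risk. We know of no earlier result that separates the three rules on noisy quadratics or determines their optimal variance.

Trade-offs between convergence speed and noise amplification are known for time-invariant momentum methods; see Mohammadi, Razaviyayn and Jovanović [7] and Van Scoy and Lessard [8]. Our heavy-ball baseline is a bound of this familiar kind. The new lower bounds concern periodic methods and are uniform in the period.

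Variance of order $1/T$ is classically obtained by averaging the iterates [9]. Averaging can be combined with acceleration [10], and it has been studied in the noisy quadratic model [11]. Decaying learning rates come within logarithmic factors of the optimal rate for least squares [12], so our restriction to constant hyperparameters matters. We do not claim that Lookahead improves on these methods. Proposition 5 is related in spirit to the observation of Flammarion and Bach [13] that averaging and momentum belong to one family of second-order recursions.

The duality between variance and minimum control energy is classical in linear systems theory [14]. The curvature-dependent damping in our constructions resembles the Hessian-driven damping of Alvarez et al. [15].

## 5 Examples

### 5.1 Tuning for a finite horizon

The simulations in [1] use $\Sigma=A^{-1}$ and include a comparison in which each method is tuned to minimize its loss at a fixed horizon. The separation appears in this comparison too.

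**Proposition 6 (Tuned loss).** *Let $\kappa\ge16$, and let $A$ have $d$ eigenvalues in $[\mu,L]$, including $\mu$, $L/16$ and $L$. Take $\Sigma=A^{-1}$ and $a_i\phi_{0,i}^2=1$ for all $i$. Let $\mathcal E^*$ be the infimum of (1) over all hyperparameters and all $t$ with $kt\le T$. If $T\ge3$ and $T/\ln T\ge C\kappa$, then*
$$\frac gT\lesssim\mathcal E^*\lesssim\frac{g\,d\ln T}T,$$
*where $g=\kappa$ for heavy-ball SGD and for resetting, $g=\sqrt\kappa$ for interpolation, and $g=1$ for maintained momentum.*

For example, take $d=3$ and $T=\lceil\kappa^2\rceil$ with $\kappa$ large. The three tuned losses are $\kappa^{-1}$, $\kappa^{-3/2}$ and $\kappa^{-2}$, up to a factor $O(\ln\kappa)$.

### 5.2 Standard hyperparameters

With $\beta=0.9$ and $k\ge5$, inequality (3) limits every rule to a constant-factor gain whenever the inner optimizer is stable. This is consistent with the small differences between the rules reported in [1].

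The standard choice $k=5$, $\alpha=1/2$ does allow a large gain if the momentum is raised. By Proposition 4(a), interpolation and maintained momentum then both halve the error in $O(\sqrt\kappa)$ steps with variance $O(1)$. Heavy-ball SGD needs variance $\Omega(\sqrt\kappa)$ at this speed. By (2), a stable inner optimizer can reach the full gain of order $\kappa$ only if $\alpha\lesssim1/\kappa$.

## 6 Conclusion

On noisy quadratics with constant hyperparameters and $T\ge C\kappa$, the largest variance reduction that Lookahead offers over tuned heavy-ball SGD has order $1$, $\sqrt\kappa$ or $\kappa$, according to whether the momentum is reset, interpolated or maintained. The largest gain occurs with very little damping and a very small slow step. We have not tested this regime on neural networks, and our results do not cover state-dependent noise or adaptive inner optimizers.

## A Lookahead as a linear system

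Fix a curvature $a$. Put $x=\gamma a$ and $\delta=1-\beta$, with $1/\delta=\infty$ when $\delta=0$. Let $\eta$ equal $0$, $\alpha$ or $1$ for the reset, interpolate or maintain rule, respectively.

**Inner dynamics.** One inner step is
$$\binom{\theta_{n+1}}{v_{n+1}}=B\binom{\theta_n}{v_n}+xc_n\binom11,\qquad B=\begin{pmatrix}1-x&\beta\\-x&\beta\end{pmatrix}.$$
Conversely, any path $\theta_{-1},\dots,\theta_k$, with velocities $v_n=\theta_n-\theta_{n-1}$, is produced by the input
$$xc_n=\theta_{n+1}-(1+\beta-x)\theta_n+\beta\theta_{n-1}=x\theta_n+(v_{n+1}-v_n)+\delta v_n.\tag{4}$$

Let $u_0=0$, $u_1=1$, $u_{n+1}=(1+\beta-x)u_n-\beta u_{n-1}$, and $S_n=u_1+\dots+u_n$. Induction gives $B^{n-1}(1,1)^\top=(u_n,\ u_n-u_{n-1})^\top$ and
$$B^n=\begin{pmatrix}1-xS_n&\beta u_n\\-xu_n&\beta(u_n-u_{n-1})\end{pmatrix},\qquad u_n-u_{n-1}=1-\delta u_{n-1}-xS_{n-1}.\tag{5}$$

**Outer dynamics.** One loop maps $z=(\phi,w)^\top$ to $Nz+G\mathbf c$. Here $\mathbf c\in\mathbb R^k$ holds the samples of that loop, $N$ is $2\times2$, and $G$ is $2\times k$. Define $h_s\in\mathbb R^k$ by $h_s^\top=e_1^\top N^sG$. If $\mathbf c^{(j)}$ denotes the samples of loop $j$, then
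$$b_t=e_1^\top N^te_1,\qquad \phi_t=b_t\phi_0+\sum_{s<t}\langle h_s,\mathbf c^{(t-s)}\rangle,\qquad W_t=\sum_{s<t}\|h_s\|^2.\tag{6}$$

**Lemma 1 (Free oscillation).** *Let $x\le1$ and $\delta\le\sqrt x/2$. For every integer $n$, the state $(\theta_n,v_n)^\top=B^ne_1$ satisfies $x\theta_n^2+v_n^2\le6x\beta^n$.*

*Proof.* Let $F(\theta,v)=x\theta^2+(\delta-x)\theta v+\beta v^2$. Expanding shows that $F(Bz)=\beta F(z)$, and $F(e_1)=x$. Since $\beta\ge1/2$ and $|\delta-x|\le\sqrt x$,
$$F(\theta,v)\ge x\theta^2-\sqrt x\,|\theta v|+\tfrac12v^2\ge\tfrac16(x\theta^2+v^2).\qquad\square$$

## B Lower bounds

In this appendix, put
$$T=kt,\qquad D=\alpha T+k,\qquad m=\min\{k,1/\delta\},\qquad \ell=\max\{1/\sqrt x,\ \delta/x\}.$$
We show that progress in the flat direction forces $D$ to be large, and that a large $D$ forces variance in the sharper direction.

### B.1 Progress in the flat direction

**Lemma 2 (Speed limit).** *Let $y=\gamma\mu$. If $|b_t(\mu)|\le1/2$, then*
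$$D\,y\min\{\eta T+k,\ 1/\delta\}\ge\tfrac12.$$

*Proof.* Put $\bar v=y\min\{\eta T+k,1/\delta\}$, and suppose that $D\bar v<1/2$. Run $t$ loops without noise from $(\phi_0,w_0)=(1,0)$. We show by induction over the steps that all fast weights lie in $(1/2,1]$.

As long as they do, $0\le-v_{n+1}\le\beta(-v_n)+y$. The stored velocity is either zero or a convex combination of earlier velocities. Hence the speed $-v$ is nonnegative and never exceeds $y/\delta$. Moreover, the speed grows by at most $y$ per inner step, so the stored speed grows by at most $\eta ky$ per loop. All speeds are therefore at most $\bar v$.

It follows that the slow weight falls by at most $\alpha k\bar v$ per loop, and that the fast weight lies at most $k\bar v$ below it. The next fast weight is thus in $[1-D\bar v,1]$, which completes the induction. Finally, $b_t(\mu)\ge1-\alpha T\bar v>1/2$, a contradiction. $\square$

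### B.2 Variance from steering

Call $\mathbf p\in\mathbb R^k$ a *lift* if $G\mathbf p=\alpha e_1$, and call $\mathbf q\in\mathbb R^k$ a *hold* if $Ne_1+G\mathbf q=e_1$. Under all three rules, an input that takes the inner state from $(0,0)$ to $(1,0)$ is a lift, and an input that takes it from $(1,0)$ to $(1,0)$ is a hold. In particular, the all-ones vector is a hold.

**Lemma 3.** *Suppose that $|b_t|\le1/2$. Every hold $\mathbf q$ satisfies the first inequality below, and every pair of a lift $\mathbf p$ and a hold $\mathbf q$ satisfies the second:*
$$W_t\ge\frac1{4t\|\mathbf q\|^2},\qquad W_t\ge\frac{3\alpha}{8\|\mathbf p\|\,\|\mathbf q\|}.$$
*In particular, $W_t\ge1/(4T)$.*

*Proof.* By the definitions, $\langle h_s,\mathbf p\rangle=\alpha b_s$ and $\langle h_s,\mathbf q\rangle=b_s-b_{s+1}$. Summing the second identity and applying Cauchy–Schwarz gives
$$\tfrac12\le1-b_t\le\|\mathbf q\|\sqrt{tW_t}.$$
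Next,
$$b_s^2-b_{s+1}^2\le2b_s(b_s-b_{s+1})\le\frac2\alpha\|\mathbf p\|\,\|\mathbf q\|\,\|h_s\|^2.$$
Sum over $s<t$ and use $1-b_t^2\ge3/4$. The last claim follows from the all-ones hold. $\square$

**Lemma 4.** *If $x\le1$ and $k\ge2$, there are a lift and a hold with*
$$\|\mathbf q\|^2\lesssim\frac1{xm},\qquad \|\mathbf p\|\,\|\mathbf q\|\lesssim\frac1{xm}.$$

*Proof.* Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For an integer $1\le j\le k-1$, define the ramps
$$\zeta_n^\uparrow=\chi\!\left(\frac{n-k+1+j}j\right),\qquad \zeta_n^\downarrow=1-\chi\!\left(\frac nj\right).$$
Their first differences are $O(1/j)$ and their second differences are $O(1/j^2)$. As paths, $\zeta^\uparrow$ goes from $(0,0)$ to $(1,0)$, and $\zeta^\downarrow$ goes from $(1,0)$ to $(0,0)$. For any two paths with these endpoints, the input of the first is a lift, and by linearity the sum of the two inputs is a hold.

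*Case 1: $k<2\ell$.* Here $xkm=\min\{xk^2,xk/\delta\}\le4$. The all-ones hold has $\|\mathbf q\|^2=k\le4/(xm)$. For the lift, use $\zeta^\uparrow$ with $j=k-1$. By (4),
$$|p_n|\lesssim1+\frac1{xk^2}+\frac\delta{xk}\lesssim\frac1{xkm}.$$
Hence $\|\mathbf p\|\,\|\mathbf q\|\lesssim1/(xm)$.

*Case 2: $k\ge2\ell$ and $\delta>\sqrt x/2$.* Take $j=\lceil\ell\rceil$, which is at most $k-1$ because $\ell\ge1$. By (4), the input of each ramp has at most $j+1$ nonzero entries. Each has size
$$O\!\left(1+\frac1{x\ell^2}+\frac\delta{x\ell}\right)=O(1).$$
Both inputs therefore have squared norm $O(\ell)$. This suffices, since $\ell\le2\delta/x\le2/(xm)$.

*Case 3: $k\ge2\ell$ and $\delta\le\sqrt x/2$.* Now $m\ge2/\sqrt x\ge2$. Take $j=\lfloor m/2\rfloor$, so that $j\asymp m$ and $1\le j\le k-1$. Let $\psi_n=e_1^\top B^ne_1$ be the free path, which has $\psi_{-1}=\psi_0=1$. For $n\ge-j-2$ we have $\beta^n\le e^{2\delta(j+2)}\le e^3$. Lemma 1 then gives $|\psi_n|\lesssim1$ and $|\psi_n-\psi_{n-1}|\lesssim\sqrt x$ in this range.

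Use the paths $\zeta_n^\uparrow\psi_{n-k}$ and $\zeta_n^\downarrow\psi_n$, which have the required endpoints. For the product of a ramp $\zeta$ and a free path $\psi$, equation (4) becomes
$$xc_n=(\zeta_{n+1}-2\zeta_n+\zeta_{n-1})\psi_{n+1}+(\zeta_n-\zeta_{n-1})(\psi_{n+1}-\beta\psi_{n-1}).$$
For each of our two paths, at most $j+1$ entries are nonzero. At those entries the last factor is $O(\sqrt x+\delta)=O(\sqrt x)$, so
$$|xc_n|\lesssim\frac1{m^2}+\frac{\sqrt x}m\lesssim\frac{\sqrt x}m.$$
Both inputs thus have squared norm $O(1/(xm))$. $\square$

**Lemma 5 (Noise floor).** *Let $x\le1$ and $|b_t|\le1/2$. Under every rule, $TW_t\gtrsim xmD$. Under the interpolate and maintain rules, also $TW_t\gtrsim D/\ell$.*

*Proof.* For $k\ge2$, Lemmas 3 and 4 give $TW_t\gtrsim xmk$ and $TW_t\gtrsim xm\,\alpha T$. This proves the first claim for $k\ge2$. If $k\ge2\ell$, then $xm\ge1/\ell$, and the second claim follows as well.

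Now let $k<2\ell$, under the interpolate or maintain rule. We have $TW_t\ge1/4\ge k/(8\ell)$, so the second claim reduces to $W_t\gtrsim\alpha/\ell$. Put $s=\lceil2\ell/(\alpha k)\rceil$, so that $2\ell\le\alpha sk\le4\ell$. If $t<s$, then $W_t\ge1/(4ks)\ge\alpha/(16\ell)$.

If $t\ge s$, start from $(0,0)$ and apply the input
$$c_n=\theta_n+\frac{f+\delta v_n}x,\qquad f=\frac\alpha{\eta\ell^2},$$
for $s$ loops. By (4), each inner step raises the velocity by $f\in[\alpha/\ell^2,1/\ell^2]$. The stored velocity after $i$ loops is $i\alpha k/\ell^2$. After $n$ further inner steps, the velocity lies between $\alpha(ik+n)/\ell^2$ and $6/\ell$. Since $\phi_s$ is $\alpha$ times the sum of these velocities,
$$\phi_s\ge\frac{(\alpha sk)^2}{2\ell^2}\ge2.$$
All fast weights lie between $0$ and $6(\alpha sk+k)/\ell\le36$. Hence $|c_n|\le36+1+6=43$. Cauchy–Schwarz in (6) gives $4\le43^2\,sk\,W_s$, and so $W_t\ge W_s\gtrsim\alpha/\ell$.

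It remains to prove the first claim for $k=1$, where $m=1$. Under the interpolate and maintain rules it follows from the second claim, because $x\le1/\ell$. Under the reset rule, $\mathbf p=1/x$ is a lift and $\mathbf q=1$ is a hold, so it follows from Lemma 3. $\square$

### B.3 Proof of Proposition 2

The bound $1/(4T)$ is in Lemma 3. Write $x=\gamma a\le1$ and $y=\gamma\mu$, so that $K=x/y$. Under every rule, Lemma 2 gives $D\ge\delta/(2y)$. By Lemma 5,
$$TW_t\gtrsim xmD\ge\tfrac12Km\delta=\tfrac12K\min\{1,k\delta\},$$
which is (3).

*Reset.* Lemma 2 gives $Dym\ge1/2$. Hence $TW_t\gtrsim xmD\ge K/2$.

For the other two rules, Lemma 5 and $D\ge\delta/(2y)$ give
$$TW_t\gtrsim\min\{D\sqrt x,\ Dx/\delta\}\ge\min\{D\sqrt x,\ K/2\}.$$

*Interpolate.* Lemma 2 gives $D^2y\ge1/2$, so $D\sqrt x\ge\sqrt{K/2}$.

*Maintain.* Since $k\le T$, Lemma 2 gives $DT\ge1/(4y)$. Thus $D\sqrt x\ge Dx\ge K/(4T)$. Also $D^2\ge\alpha TD\ge\alpha/(4y)$, so $D\sqrt x\ge\sqrt{\alpha K}/2$. Both lower bounds are at most $K/2$. Together with $TW_t\ge1/4$, they prove (2). $\square$

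### B.4 Proof of Proposition 3

Let $x=\gamma L>16$. The eigenvalues $\lambda_1,\lambda_2$ of $B$ have sum $1+\beta-x$ and product $\beta$. They are therefore real and nonpositive, and can be ordered so that $|\lambda_2|\le1$ and $x/2\le|\lambda_1|\le x$. Put $\Lambda=|\lambda_1|^k\ge8$.

We claim that the first entry of $h_s$ has magnitude at least $\alpha\Lambda/4$ whenever $0\le s\le1/(6\alpha\Lambda)$.

Under the reset rule, this entry is $\alpha xu_k(1-\alpha xS_k)^s$. We have $|\lambda_1|^{n-1}\le|u_n|\le\frac87|\lambda_1|^{n-1}$, so $x|u_k|\ge\Lambda$ and $x|S_k|\le3\Lambda$. Bernoulli's inequality gives the claim.

Under the interpolate rule, $N=(1-\alpha)I+\alpha B^k$. The entry equals
$$\alpha x\,\frac{\lambda_1^k\nu_1^s-\lambda_2^k\nu_2^s}{\lambda_1-\lambda_2},\qquad \nu_i=1-\alpha+\alpha\lambda_i^k.$$
Here $|\nu_2|\le1$ and $|\lambda_1-\lambda_2|\le x$, and Bernoulli's inequality gives $|\nu_1^s|\ge1/2$. The magnitude is at least $\alpha(\Lambda/2-1)\ge\alpha\Lambda/4$, as claimed.

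Summing the squares of these entries gives
$$W_t(L)\gtrsim\alpha\Lambda\min\{1,\ \alpha\Lambda t\}.\tag{7}$$

At curvature $\mu$, put $y=\gamma\mu$ and $\bar y=\max\{1,y\}$. There $\|B\|_\infty\le2\bar y$, so under either rule
$$\tfrac12\le|1-b_t(\mu)|\le\left(1+\alpha\|B^k-I\|_\infty\right)^t-1\le\exp\!\left(2\alpha t(2\bar y)^k\right)-1.$$
It follows that $\alpha\Lambda t\gtrsim Z^k$, where $Z=x/(4\bar y)=\min\{x,\kappa\}/4\ge4$. By (7),
$$TW_t(L)\gtrsim\alpha T\Lambda\gtrsim kZ^k.$$

If $y\ge1$, then $Z=\kappa/4$ and we are done. Otherwise $\Lambda\ge Z^k=(x/4)^k\ge xk/4$, and the two bounds in the last display give $TW_t(L)\gtrsim xkD$. Lemma 2 gives $kD\ge1/(2y)$ under the reset rule and $D\ge1/\sqrt{2y}$ under the interpolate rule. Since $x/y=\kappa$ and $x\ge\sqrt x$, both conclusions follow. $\square$

## C Constructions

### C.1 A second-order recursion for the slow weights

Put $\Delta=1-\det N$ and $X=\det(I-N)$. The eigenvalues $\nu_1,\nu_2$ of $N$ have sum $2-\Delta-X$ and product $1-\Delta$. Let
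$$U_s=\sum_{i=0}^{s-1}\nu_1^{s-1-i}\nu_2^i,$$
and let $G_1,G_2$ be the rows of $G$. The Cayley–Hamilton theorem gives $N^s=U_{s+1}I-U_s\operatorname{adj}N$. Hence
$$b_s=\tfrac12(\nu_1^s+\nu_2^s)+\tfrac12(N_{11}-N_{22})U_s,\tag{8}$$
$$h_s=(U_{s+1}-U_s)G_1+U_sH,\qquad H=(1-N_{22})G_1+N_{12}G_2.\tag{9}$$

**Lemma 6.** *Suppose that $0<\Delta\le1/2$ and $0<X\le1$, and let $R$ be the spectral radius of $N$. Then*
$$1-R\ge\min\left\{\frac\Delta2,\frac X\Delta\right\},\qquad |U_s|\lesssim\frac{R^{s/2}}\Delta,$$
$$\sum_{s\ge0}U_s^2\le\frac1{\Delta X},\qquad \sum_{s\ge0}(U_{s+1}-U_s)^2\le\frac1\Delta.$$

*Proof.* Nonreal eigenvalues have modulus $\sqrt{1-\Delta}\le1-\Delta/2$. Real eigenvalues $\nu_1\ge\nu_2$ have positive sum, product in $(0,1)$, and $(1-\nu_1)(1-\nu_2)=X>0$. They therefore lie in $(0,1)$. In that case $\nu_2\ge\nu_1\nu_2=1-\Delta$, so $1-\nu_1\ge X/\Delta$.

In both cases $|\nu_2|\le\sqrt{1-\Delta}\le R$. Thus
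$$|U_s|\le R^{(s-1)/2}\sum_{i\ge0}(1-\Delta)^{i/4}\le\frac{4R^{(s-1)/2}}\Delta,$$
and $R\ge1/\sqrt2$ gives the second bound.

Finally, $U_{s+1}=(2-\Delta-X)U_s-(1-\Delta)U_{s-1}$. The Yule–Walker equations for this stable recursion give
$$\sum_sU_s^2=\frac{2-\Delta}{\Delta X(4-2\Delta-X)},\qquad \sum_s(U_{s+1}-U_s)^2=\frac2{\Delta(4-2\Delta-X)}.$$
The last two bounds follow from $4-2\Delta-X\ge2$. $\square$

For the interpolate and maintain rules, $I-N=\operatorname{diag}(\alpha,\eta)(I-B^k)$. By (5), the diagonal entries $P,Q$ and the determinant $J$ of $I-B^k$ are
$$P=xS_k,\qquad Q=\delta+\beta(\delta u_{k-1}+xS_{k-1}),\qquad J=PQ+\beta xu_k^2.\tag{10}$$
Since $\det B^k=\beta^k$, we have $P+Q=1-\beta^k+J$. Consequently,
$$X=\alpha\eta J,\qquad \Delta=\begin{cases}\alpha(1-\beta^k)+\alpha(1-\alpha)J&\text{(interpolate)},\\ \alpha(1-\beta^k)+(1-\alpha)Q&\text{(maintain)}.\end{cases}\tag{11}$$
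The entries of $G_1$ are $\alpha xu_n$, and those of $G_2$ are $\eta x(u_n-u_{n-1})$, for $n=k,\dots,1$.

### C.2 Proof of Proposition 4

(a) Put $\bar x=k^2x\in[1/(4\kappa),1/4]$ and $\bar\delta=k\delta=\frac14\sqrt{\alpha/(\eta\kappa)}\le\frac14$. Induction with (5) gives
$$1\ge u_n-u_{n-1}\ge1-\bar\delta-\bar x/2\ge\tfrac12\qquad(1\le n\le k).$$
Thus $n/2\le u_n\le n$. Because $k\ge2$, equation (10) yields
$$0<P\le\bar x,\qquad Q\asymp\bar\delta+\bar x,\qquad J\asymp\bar x,$$
together with $Q\le3/8$ and $J\le1/2$. Also $\bar\delta/2\le1-\beta^k\le\bar\delta$. Since $\alpha\le1/2$, equation (11) gives
$$\Delta\asymp\eta(\bar\delta+\bar x),\qquad X\asymp\alpha\eta\bar x,$$
and the hypotheses of Lemma 6 hold.

For the mean, $|N_{11}-N_{22}|\le\alpha P+\eta Q\lesssim\Delta$. By (8) and Lemma 6, $|b_t|\lesssim R^{t/2}$, where
$$1-R\gtrsim\min\left\{\eta\bar\delta,\ \frac{\alpha\bar x}{\bar\delta+\bar x}\right\}\gtrsim\frac\alpha{1+\sqrt{\alpha\kappa/\eta}}=\frac k\tau.$$

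For the variance, the entries of $G_1$ lie in $[0,\alpha\bar x/k]$. The entries of $H=\eta QG_1+\alpha\beta u_kG_2$ are $O(\alpha\eta\bar x/k)=O(X/k)$. By (9) and Lemma 6,
$$W_\infty\le\frac{2\|G_1\|^2}\Delta+\frac{2\|H\|^2}{\Delta X}\lesssim\frac{\alpha^2\bar x^2+X}{k\Delta}\lesssim\frac X{k\Delta}\lesssim\frac\alpha k.$$

(b) Here $x\le4\kappa/\tau^2\le1$ and $\delta=1/\tau\le\sqrt x/2$. Lemma 1 bounds the mean factor by $\sqrt6\,\beta^{n/2}$. By (5), it also gives $x^2u_n^2\le6x\beta^n$. The variance is therefore at most
$$\sum_{n\ge1}x^2u_n^2\le\frac{6x}\delta\le\frac{24\kappa}\tau.\qquad\square$$

### C.3 Proof of Proposition 5

In this proof, constants may depend on $k$. Both $x$ and $\alpha/x$ tend to zero uniformly in $a$. Since $\delta=0$, we have $u_n=n+O(x)$ for $n\le k$. Equations (10) and (11) give
$$\Delta\sim\tfrac12k(k-1)x,\qquad X\sim\alpha k^2x,\qquad \frac X\Delta\sim k\varepsilon,\qquad \frac X{\Delta^2}\to0.$$
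The numbers $1-\nu_i$ solve $\xi^2-(\Delta+X)\xi+X=0$. They are eventually real, with $1-\nu_1\sim k\varepsilon$ and $1-\nu_2\sim\Delta$. In particular, $\nu_1-\nu_2\sim\Delta$ and $\sup_t|\nu_1^t-e^{-\varepsilon kt}|\to0$.

For the mean,
$$b_t=\nu_1^t+\frac{N_{11}-\nu_1}{\nu_1-\nu_2}\left(\nu_1^t-\nu_2^t\right).$$
The fraction is $O(\alpha/x)=o(1)$, which proves the first formula.

For the variance, $G_1=O(\alpha x)$, and each entry of $H$ is $(1+o(1))X/k$. Using (9), write
$$h_s=\frac{\nu_1^s}{\nu_1-\nu_2}H+r_s.$$
By Lemma 6,
$$\sum_s\|r_s\|^2=O\!\left(\frac{\|G_1\|^2}\Delta+\frac{\|H\|^2}{\Delta^3}\right)=O\!\left(\frac{\alpha^2}x\right)=o(\varepsilon).$$
The squared norms of the main terms sum to
$$(1+o(1))\,k\varepsilon^2\,\frac{1-\nu_1^{2t}}{1-\nu_1^2}=\frac\varepsilon2\left(1-e^{-2\varepsilon kt}+o(1)\right).$$
The cross terms are $o(\varepsilon)$ by Cauchy–Schwarz, which proves the second formula. $\square$

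## D Proofs of Propositions 1 and 6

**Lower bounds in Proposition 1.** All the bounds decrease with $T$, so we may assume that $T=kt$. The bound $1/(4T)$ always holds, and it implies the others when $\kappa<16$. Let $\kappa\ge16$. If $\gamma L\le16$, apply Proposition 2 with $a=L/16$. If $\gamma L>16$, apply Proposition 3 for the reset and interpolate rules. Heavy-ball SGD is a special case of the reset rule.

**Upper bounds in Proposition 1.** For any $\tau_0\ge16\sqrt\kappa$, use Proposition 4 with the following choices.

| Method | Choice | Variance |
|---|---|---|
| Heavy-ball, or reset with one loop | part (b), $\tau=\tau_0$ | $O(\kappa/\tau_0)$ |
| Interpolate | part (a), $k=2$, $\alpha=4\sqrt\kappa/\tau_0$ | $O(\sqrt\kappa/\tau_0)$ |
| Maintain | part (a), $k=2$, $\alpha=4/\tau_0+16\kappa/\tau_0^2$ | $O(1/\tau_0+\kappa/\tau_0^2)$ |

In the last two rows, $\alpha\le1/2$ and $\tau\le\tau_0$. In every row, $\gamma L\le1$ and the mean factor after $n$ gradient steps is $O(e^{-n/(C\tau_0)})$. Take $\tau_0$ to be a sufficiently small constant multiple of $T$, and run $2\lfloor T/2\rfloor$ steps. The mean factor is then at most $1/2$. This choice of $\tau_0$ is allowed when $T\ge C\sqrt\kappa$. $\square$

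**Proof of Proposition 6.** On this instance, (1) equals
$$\tfrac12\sum_i\left(b_t(a_i)^2+W_t(a_i)\right).$$
If some $|b_t(a_i)|$ exceeds $1/2$, the loss is at least $1/8\gtrsim g/T$. Otherwise the lower-bound argument above applies, because it uses only the curvatures $\mu$, $L/16$ and $L$.

For the upper bound, use the same constructions with $\tau_0$ a sufficiently small constant multiple of $T/\ln T$. Then every $b_t(a_i)^2$ is $O(1/T)$. The assumption on $T$ ensures that $\tau_0\ge16\kappa$, so every $W_t(a_i)$ is $O(g/\tau_0)$. Summing over the $d$ coordinates completes the proof. $\square$
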